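# Bayes-Efficient Variable Selection with Prior Information of Unknown Reliability via the Attractive-Prior LASSO Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Earlier studies often indicate which variables matter in a regression, but not how far these indications can be trusted. This paper asks whether a convex method that is not told the reliability can match the Bayes procedure that is. To first order it can, whenever the prior information is described by a submodular code length on models. This class contains all positive log-supermodular priors. It also contains the empirical Bayes criteria that learn LASSO weights from a ranking or a network. Each such code length $L$ yields an explicit norm, computable in polynomial time, and an estimator named the attractive-prior LASSO (apLASSO). For generalized linear models, apLASSO satisfies an oracle inequality in which $L(S)+|S|$ replaces $|S|\log p$. For sparse linear regression with a standard Gaussian design, it attains the optimal constant in the estimation error. In the same setting, with an arbitrarily small fraction of extra observations, it selects variables as well as the Bayes rule that knows the true prior. After one debiasing step it also matches the error of the posterior mean.

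**Keywords:** Asymptotic efficiency; Empirical Bayes; Oracle inequalities; Submodular function

## 1 INTRODUCTION

A genetic association study seldom starts from nothing. Its predecessors leave lists of candidate genes, rankings of markers, and evidence that signals cluster along the genome or within pathways. With small effects and many markers, such knowledge can decide whether a variant is found. Its reliability, however, is unknown.

Jiang, He and Zhang (2016) proposed the prior LASSO (pLASSO) for this situation. It adds to the LASSO criterion a measure of disagreement with predictions based on the prior information. Their theory shows a gain when those predictions are accurate and are weighted accordingly. It does not cover a data-driven weight, and in their simulations pLASSO did not reduce the number of false selections. They ended by asking whether prior information can improve estimation and selection at the same time. The natural benchmark for this question is a Bayesian who knows how reliable the information is and has unlimited computing power.

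Existing theory reaches parts of that benchmark. Penalized model selection exploits any prior on models, at the cost of an exhaustive search (Birgé and Massart, 2001). Greedy methods attain the right order of error for certain structured families (Baraniuk et al., 2010; Huang et al., 2011). SLOPE is convex and adaptively minimax, with the sharp constant for Gaussian designs, but it treats all variables alike (Su and Candès, 2016; Bellec et al., 2018). Weighted LASSO gains from a prior set when its weights reflect the accuracy of the set (Khajehnejad et al., 2011; Declèves et al., 2026). Stokell and Shah (2022) choose among fits on nested subsets of a ranking. Other methods learn weights from annotations through nonconvex criteria (Zeng et al., 2021; Tay et al., 2023).

Full Bayesian computation is difficult as well. Under a network prior (Li and Zhang, 2010), even an orthogonal design gives a posterior that is an Ising model with fields of both signs. No polynomial-time approximation scheme is known for such models (Goldberg and Jerrum, 2007).

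This paper shows that one convex program reaches the benchmark to first order. The structural requirement is that the prior information be *attractive*: learning that one variable is relevant never makes another less plausible. Unknown reliability produces this kind of dependence, since each confirmed finding lends credit to the others.

Computationally, the method uses the norms that Obozinski and Bach (2012), following Bach (2010), associate with submodular functions. The norms and their algorithms are due to those authors. The contribution here is the calibration of the norm from a prior and the proof that this calibration is optimal.

Theoretically, we first bound the effective dimension of the penalty by essentially $2L(S)$ at every vector with support $S$. We then prove an oracle inequality for generalized linear models. The main result, Theorem 5, identifies the part of the signal that no procedure can recover and shows that apLASSO recovers the rest. To our knowledge, no polynomial-time method was known to do this over a general class of dependent priors.

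## 2 ATTRACTIVE-PRIOR LASSO

### 2.1 LASSO

Let $Y_1,\dots,Y_n$ be independent responses from a generalized linear model with canonical link, cumulant function $b$ and coefficient vector $\beta_0\in\mathbb R^p$. Let $X$ be the design matrix, with rows $X_i^T$. The loss function is

$$\ell(\beta)=\frac1n\sum_{i=1}^n\{b(X_i^T\beta)-Y_iX_i^T\beta\}.$$

Linear regression corresponds to $b(t)=t^2/2$. LASSO (Tibshirani, 1996) minimizes $\ell(\beta)+\lambda\sum_j|\beta_j|$, and weighted LASSO gives each variable its own penalty level.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. For $T\subseteq\{1,\dots,p\}$, the vector $u_T$ agrees with $u$ on $T$ and is zero elsewhere, and $u(T)=\sum_{j\in T}u_j$. The matrix $X_T$ holds the columns in $T$, and $P_T$ projects onto their span. The letter $Z$ denotes a standard normal vector.

### 2.2 Attractive-Prior LASSO

We describe the prior information by a code length $L(T)$, which is small when $T$ is a plausible support.

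**Condition A:** The function $L$ is finite, $\sum_Te^{-L(T)}\le1$, and $L$ is submodular:

$$L(T\cup T')+L(T\cap T')\le L(T)+L(T').$$

For example, $L=-\log\Pi$ qualifies for any positive log-supermodular prior $\Pi$. This includes independent priors, beta-binomial priors and ferromagnetic Ising priors with arbitrary fields. A normalizing constant may be replaced by an upper bound.

Fix an integer $m\ge1$ and a number $c\ge6\log(m+1)$, and put $\alpha=2(1+1/m)$. Define

$$\bar L(T)=\min_{T'\supseteq T}\{L(T')+2|T'|\},\qquad F(T)=\alpha\{\bar L(T)+c|T|\}\quad(T\ne\emptyset),$$

with $F(\emptyset)=0$. The penalty is the norm

$$\Omega(\beta)=\max_{z\in K}z^T\beta,\qquad K=\{z:\|z_T\|^2\le F(T)\text{ for all }T\}.\tag{1}$$

The apLASSO estimator $\hat\beta$ is any minimizer of

$$\ell(\beta)+\lambda\Omega(\beta),\tag{2}$$

and $\hat S$ denotes its support.

### 2.3 Special Cases

Suppose variable $j$ is relevant with odds $e^{-w_j}$, where $w$ is known only to lie in a class $\mathcal W$. Empirical Bayes chooses $w$ to fit the selected model. The resulting criterion satisfies Condition A, by a partial minimization argument of the kind in Topkis (1978).

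**Proposition 1**—Let $\mathcal W\subset\mathbb R^p$ be finite and closed under the coordinatewise minimum $\wedge$ and maximum $\vee$. Suppose that $J(w\wedge w')+J(w\vee w')\le J(w)+J(w')$ and $\sum_we^{-J(w)}\le1$. Then Condition A holds for

$$L(T)=\min_{w\in\mathcal W}\Big\{w(T)+\sum_{j=1}^pe^{-w_j}+J(w)\Big\}.\tag{3}$$

**2.3.1 Rankings and prior sets**—Number the variables from most to least plausible. With $\psi(x)=x+2\log(1+x)$, a special case of (3) is

$$L(T)=\min_{1\le i\le p}\Big\{3i+\sum_{j\in T}\psi\big(\log_+(j/i)\big)\Big\}.\tag{4}$$

A prior set $S^{\mathrm p}$ of size $q$ is handled by ranking its members first. For a support $S$ of size $s\ge1$, the choice $i=s$ gives

$$L(S)\le3s+|S\cap S^{\mathrm p}|\,\psi(\log_+(q/s))+|S\setminus S^{\mathrm p}|\,\psi(\log(p/s)).$$

This is $O(s)$ for an accurate prior set. However poor the set is, it is at most $(1+o(1))s\log(p/s)$ when $p/s\to\infty$.

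**2.3.2 Networks and genomic position**—Let the variables be the vertices of a connected graph. Take $W=\lfloor\log p\rfloor$, $\mathcal W=\{0,\dots,W\}^p$ and

$$J(w)=1+\log(W+1)+\log(2p)\sum_{\text{edges }(i,j)}|w_i-w_j|.\tag{5}$$

The penalty then adapts to both the locations and the strengths of enriched regions. The minimum in (3) is a minimum cut problem (Ishikawa, 2003).

## 3 SOLUTION PATH

The function $F$ is nondecreasing and submodular (Lemma 2). Evaluating $F$ and finding a violated constraint in (1) are therefore submodular minimization problems. These take polynomial time given the values of $L$, and so does the approximate minimization of (2) by the ellipsoid method (Grötschel et al., 1981). Obozinski and Bach (2012) give an algorithm for the proximal map.

The next statement is implicit in their analysis. It shows how the convex program performs a discrete model search.

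**Theorem 1**—Let $\hat\beta$ minimize (2) over $\mathbb R^p$, and put $\hat u=\hat\beta-\nabla\ell(\hat\beta)$. Then $\hat S$ is the smallest maximizer of $\|\hat u_T\|^2-\lambda^2F(T)$. In linear regression with $X^TX=nI$, the sets $\hat S$ increase as $\lambda$ decreases, so they change at most $p$ times.

In linear regression, we call $\check\beta=\hat u_{\hat S}$ the debiased apLASSO estimator.

## 4 THEORETICAL PROPERTIES

Condition A is assumed throughout. Sections 4.1 and 4.2 give finite-sample bounds, and Section 4.3 establishes asymptotic optimality. The proofs are in the Appendix.

### 4.1 Effective Dimension

The performance of a convex penalty is governed by

$$D(\beta)=E\operatorname{dist}^2(Z,\partial\Omega(\beta)).$$

For an orthogonal design with $N(0,\sigma^2)$ errors and $\lambda=\sigma/\sqrt n$, the squared-error risk is at most $\sigma^2D(\beta_0)/n$ (Oymak and Hassibi, 2016). For a standard Gaussian design without noise, minimizing $\Omega$ subject to $X\beta=Y$ recovers $\beta_0$ with probability at least $1-e^{-x}$ once $\sqrt{n-1}\ge\sqrt{D(\beta_0)}+\sqrt{2x}$ (Chandrasekaran et al., 2012).

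**Theorem 2**—For every $\beta$ with support $S$,

$$D(\beta)\le2(1+1/m)^2L(S)+(4c+17)|S|.$$

For the weighted penalty $\sum_jt_j|\beta_j|$, the corresponding quantity is

$$D_t(\beta)=\sum_{j\in S}(1+t_j^2)+\sum_{j\notin S}\nu(t_j),\qquad\nu(x)=E(|Z_1|-x)_+^2.$$

**Corollary 1:** Let $L$ be given by (4). There is a constant $C$, depending only on $m$ and $c$, such that for every $\beta$,

$$D(\beta)\le(1+1/m)^3\inf_{0\le t_1\le\dots\le t_p}D_t(\beta)+C(|S|+1).$$

Thus a single norm competes with all weights that respect the ranking, even weights chosen with knowledge of $\beta$.

### 4.2 Oracle Inequalities

Let the design be fixed. Write $\varepsilon=Y-EY$, and let $\mathcal E(\beta)=E\ell(\beta)-E\ell(\beta_0)$ be the excess risk.

**Condition B:** $Ee^{a^T\varepsilon}\le e^{\sigma^2\|a\|^2/2}$ for all $a\in\mathbb R^n$. Criterion (2) is minimized over a closed convex set $\mathbb B$ on which $b''(X_i^T\beta)\ge\delta>0$ for all $i$.

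**Condition C:** $\|X_T\|^2\le\phi^2\max\{n,F(T)\}$ for all $T$.

The first part of Condition B holds in logistic regression with $\sigma=1/2$. Define the restricted eigenvalue

$$\kappa(k)=\inf\Big\{\frac{\|Xh\|}{\sqrt n\,\|h\|}:h\ne0,\ \Omega(h)\le4\sqrt k\,\|h\|\Big\}.$$

**Theorem 3**—Assume Conditions B and C, and let $\lambda=4\phi\sigma/\sqrt n$. For every $x>0$, with probability at least $1-e^{-x}-e^{-n/2}$,

$$\mathcal E(\hat\beta)\le\inf_{\beta\in\mathbb B}\Big\{\mathcal E(\beta)+\frac{64\phi^2\sigma^2F(S_\beta)}{\delta\,\kappa^2(F(S_\beta))\,n}\Big\}+\frac{8\sigma^2x}{\delta n},$$

where $S_\beta$ is the support of $\beta$.

With $m=1$ and $c=6\log2$, we have $F(S)\le C\{L(S)+|S|\}$ for an absolute constant $C$. In Theorem 7 of Jiang, He and Zhang (2016), the tuning parameter depends on the unknown error of the prior predictions. Here it does not depend on the quality of the prior information.

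The design requirement also improves with the prior information. Suppose the rows are independent $N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[\kappa_0^2,1]$, and let $1\le k\le\kappa_0^2n/C$. By Lemma 3 at levels $n$ and $16k$, with probability at least $1-2e^{-n}-2e^{-16k}$, Condition C holds with an absolute $\phi$ and $\kappa(k)\ge\kappa_0/2$. A sample size of order $L(S)+|S|$ therefore suffices.

### 4.3 Asymptotic Efficiency

All quantities may now depend on $n$.

**Condition D:** $Y=X\beta_0+\varepsilon$, where $X$ has independent $N(0,1)$ entries and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$. Criterion (2) is minimized over $\mathbb R^p$, with $\lambda$ equal to $\sigma$ divided by the square root of the sample size.

**Theorem 4**—Assume Condition D, and let $\beta_0$ be any vector with support $S\ne\emptyset$. If $m\to\infty$, $c|S|=o(L(S))$ and $m^6L(S)=O(n)$, then

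$$\|\hat\beta-\beta_0\|^2\le\{2+o_P(1)\}\,\sigma^2L(S)/n.$$

When $L(S)\sim|S|\log(p/|S|)$, this is the bound of Su and Candès (2016) for SLOPE.

To compare apLASSO with a Bayes procedure, let $\beta_0$ be random and independent of $(X,\varepsilon)$. Let its support $S$ have entropy $H$ and mean size $s\ge1$, and put $r_n=\sigma^2H/n$.

**Condition E:** $s=o(H)$, $H=o(n)$, $E\|\beta_0\|^4=O(r_n^2)$, and

$$EL(S)\le(1+o(1))H,\qquad EL(S)^2=O(H^2),\qquad E|S|^2=O(s^2).\tag{6}$$

**Condition F:** $m\to\infty$, $m^6H=O(n)$, and $H/(m^2s)\ll c\ll H/s$.

The first two requirements in Condition E describe the usual sparse regime. The third places the signal at the scale where selection is difficult. Apart from this, the effect sizes may have any joint distribution given $S$. Under Condition E, Condition F can always be met by letting $m$ grow slowly and taking $c=H/(ms)$.

Requirement (6) does not say that $S$ is drawn from $e^{-L}$. It asks only that $L$ encode the true law efficiently. For example, let the variables be relevant independently with unknown probabilities $\pi_j$, and suppose that $s=o(H)$ and $\log p=O(H)$. Then code (4) satisfies (6) for every nonincreasing sequence $\pi$. Code (5) on a chain satisfies (6) whenever $\pi_j\ge1/p$ and $\pi$ has $o(H/\log^2p)$ constant pieces. Both claims are verified in Section 6.1.

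**Theorem 5**—Assume Conditions D–F and fix $\eta>0$. Let $R$ maximize

$$(1+\eta)\,n\|\beta_{0,T}\|^2/\sigma^2-F(T)$$

over $T\subseteq S$.

a. Every estimator $\tilde\beta$ based on $n$ observations, including the posterior mean under the true law of $\beta_0$, satisfies
$$E\|\tilde\beta-\beta_0\|^2\ge E\|\beta_{0,S\setminus R}\|^2-o(r_n).$$

b. The apLASSO estimator based on $\lceil(1+2\eta)n\rceil$ observations satisfies
$$|\hat S\setminus S|=o_P(s),\qquad E\|\beta_{0,S\setminus\hat S}\|^2\le E\|\beta_{0,S\setminus R}\|^2+o(r_n),$$
$$\|\check\beta-\beta_0\|^2=\|\beta_{0,S\setminus\hat S}\|^2+o_P(r_n).$$

The set $R$ consists of the variables whose joint signal pays for their joint description. Part (a) says that the remaining signal is lost to every method. Part (b) says that apLASSO loses no more, and that its false selections are negligible in number. The comparison is made through sample sizes because the Bayes risk can drop abruptly as $n$ grows.

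**Corollary 2:** Assume Conditions D–F and fix $\eta>0$.

a. Suppose all nonzero coefficients equal a number $a$ with $sa^2\asymp r_n$. Then the set $\hat S$ in Theorem 5(b) has $o_P(s)$ false selections, and
$$E|S\setminus\hat S|\le\inf_{\tilde S}E|\tilde S\,\triangle\,S|+o(s),$$
where the infimum is over all selectors based on $n$ observations.

b. For the given law of $S$, there is a choice of effect sizes under which every estimator has risk at least $\{2/(1+\eta)-o(1)\}r_n$.

By part (b), the constant 2 in Theorem 4 is optimal for every law of the support covered by Condition E.

The proof of Theorem 5(a) passes through the divergence from a null model, an idea used by Reeves et al. (2019) and Niles-Weed and Zadik (2020). The set $R$ has an analogue in the work of Lee et al. (2025) on planted subgraphs. The new ingredient is Lemma 2(c)–(d). It shows that once the true variables have been paid for, noise gains very little from the discounts they create for other variables. This fact drives both the upper and the lower bounds.

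## 5 DISCUSSION

### 5.1 Summary

For attractive prior information, in the regime of Section 4.3, neither polynomial running time nor ignorance of the reliability costs anything at first order. The sharp statements concern linear regression with independent Gaussian covariates. For other generalized linear models and for correlated designs, we have proved the upper bound in Theorem 3 but not Bayes efficiency. The regimes $H\asymp s$ and $H\asymp n$ are also outside Theorem 5.

### 5.2 Tuning Parameters

The constants $m$ and $c$ are safety margins against noise. A choice depending on $p$ alone is $m=\lceil\sqrt{\log p}\,\rceil$ and $c=6\log(m+1)$. Since $H\le s\log(ep)$, it satisfies Condition F whenever $H/s\gg\log\log p$ and $H\log^3p=O(n)$. These margins were chosen for the proofs and are likely conservative in moderate samples. We have treated $\sigma$ as known and have not studied the method numerically.

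### 5.3 apLASSO, pLASSO, and weighted LASSO

In pLASSO and weighted LASSO, the degree of trust in the prior information is an input to the optimization. In apLASSO, the price of adding variable $j$ to a model $T$ is $F(T\cup\{j\})-F(T)$, and it falls as related variables enter. Trust is therefore learned within the convex program.

## 6 APPENDIX

For $T\subseteq S^c$, write $F_S(T)=F(S\cup T)-F(S)$. Submodularity gives

$$F(U\cup T)\ge F(U)+F_S(T)\qquad(U\subseteq S,\ T\subseteq S^c).\tag{A.1}$$

Lemmas 1–4 are stated and proved in Section 6.8, independently of the theorems.

### 6.1 Proof of Proposition 1 and the Special Cases

Let $w$ and $w'$ attain the minimum in (3) for $T$ and $T'$. Checking each coordinate gives

$$w(T)+w'(T')\ge(w\wedge w')(T\cup T')+(w\vee w')(T\cap T').$$

Replacing $(w,w')$ by $(w\wedge w',w\vee w')$ preserves the total of the exponential terms and does not increase the total of $J$. Hence $L$ is submodular. Also,

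$$\sum_Te^{-L(T)}\le\sum_we^{-J(w)}\prod_j(1+e^{-w_j})\exp(-e^{-w_j})\le1.$$

For (4), the vectors $w^{(i)}_j=\psi(\log_+(j/i))$ form a chain, and every function on a chain is submodular. Moreover,

$$\sum_je^{-w_j^{(i)}}\le i+\int_i^\infty\frac{i\,dx}{x\{1+\log(x/i)\}^2}=2i.$$

So $J(w^{(i)})=3i-\sum_je^{-w_j^{(i)}}$ is at least $i$, and Proposition 1 applies.

For (5), each term $|w_i-w_j|$ is submodular. Summing along a spanning tree gives $\sum_we^{-J(w)}\le e^{-1}\{1+2/(2p-1)\}^{p-1}\le1$.

We next verify (6) for independent inclusions. Clearly $E|S|^2\le s^2+s$ and $\sum_j\pi_j\log(1/\pi_j)\le H$. If $\pi$ is nonincreasing and $i=\lceil\sum_j\pi_j\rceil$, then $j\pi_j\le i$. Hence code (4) satisfies

$$L(S)\le3i+w^{(i)}(S)\le3+3\sum_j\pi_j+\sum_{j\in S}\psi(\log(1/\pi_j)).\tag{A.2}$$

By Jensen's inequality, the right side has mean at most $6s+H+2s\log(1+H/s)=(1+o(1))H$.

For code (5), take $w_j=\lfloor\log(1/\pi_j)\rfloor$. Then $L(S)\le w(S)+es+J(w)$, where $Ew(S)\le H$ and $J(w)=o(H)$. In both cases the weights are at most $3\log p$, so their sum over $S$ has variance $O(H\log p)=O(H^2)$. This proves (6).

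### 6.2 Proof of Theorem 1

The first claim is Lemma 1(a), with $G=\lambda^2F$ and $v=-\nabla\ell(\hat\beta)$.

For an orthogonal design, $\hat u=X^TY/n$ does not depend on $\lambda$. Let $T$ and $T'$ be the sets selected at $\lambda<\lambda'$. Then

$$\|\hat u_{T'\setminus T}\|^2\le\lambda^2\{F(T\cup T')-F(T)\}\le\lambda'^2\{F(T')-F(T\cap T')\}.$$

Thus $T\cap T'$ is also a maximizer at $\lambda'$, and minimality gives $T'\subseteq T$.

### 6.3 Proof of Theorem 2 and Corollary 1

Lemma 1(c) and Lemma 2(c) give

$$D(\beta)\le|S|+F(S)+\alpha\bar L(S)/m^2.$$

Theorem 2 follows from $\bar L(S)\le L(S)+2|S|$ and $\alpha(1+m^{-2})\le2(1+1/m)^2\le8$.

For the corollary, apply (A.2) with $\pi_j=\nu(t_j)/6$. We have

$$1\ge\nu(t)\ge P(t+1\le Z_1\le t+2)\ge e^{-(t+2)^2/2}/\sqrt{2\pi}.$$

Hence $2\psi(\log(1/\pi_j))\le(1+1/m)t_j^2+C_m$ for a constant $C_m$. It follows that $2L(S)\le(1+1/m)D_t(\beta)+C_m|S|+6$. Substitute this in Theorem 2.

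### 6.4 Proof of Theorem 3

Let $P$ be a projection of rank $d$, and let $a>2$. Condition B gives

$$Ee^{\|P\varepsilon\|^2/(a\sigma^2)}=Ee^{\sqrt{2/a}\,Z^TP\varepsilon/\sigma}\le Ee^{\|PZ\|^2/a}=(1-2/a)^{-d/2}.$$

Use this with $a=\alpha$ and Lemma 2(a), and then with $a=4$ and $P=I$. By Markov's inequality, with probability at least $1-e^{-x}-e^{-n/2}$,

$$\|P_T\varepsilon\|^2\le\sigma^2\{F(T)+4x\}\ \text{ for all }T,\qquad\|\varepsilon\|^2\le4\sigma^2n.$$

We work on this event.

Let $T_*$ maximize $\|P_T\varepsilon\|^2-2\sigma^2F(T)$. The maximum is nonnegative, so $\|P_{T_*}\varepsilon\|^2\le8\sigma^2x$. Put $\varepsilon'=\varepsilon-P_{T_*}\varepsilon$. By maximality and subadditivity,

$$\|P_T\varepsilon'\|^2\le\|P_{T\cup T_*}\varepsilon\|^2-\|P_{T_*}\varepsilon\|^2\le2\sigma^2F(T).$$

Thus $\|P_T\varepsilon'\|^2\le4\sigma^2\min\{n,F(T)\}$. Condition C now gives $\|X_T^T\varepsilon'\|^2\le4\phi^2\sigma^2nF(T)$, that is, $X^T\varepsilon'/n\in(\lambda/2)K$.

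Fix $\beta\in\mathbb B$, and put $h=\hat\beta-\beta$, $t=\|Xh\|/\sqrt n$ and $k=F(S_\beta)$. Optimality gives $\nabla\ell(\hat\beta)^Th\le\lambda\{\Omega(\beta)-\Omega(\hat\beta)\}$. Together with the curvature bound and Lemma 1(d), this yields

$$\begin{aligned}\mathcal E(\hat\beta)-\mathcal E(\beta)+\frac\delta2t^2&\le\frac{\varepsilon^TXh}n-\lambda\Omega(h)+2\lambda\sqrt k\,\|h\|\\&\le\sigma t\sqrt{8x/n}-\frac\lambda2\Omega(h)+2\lambda\sqrt k\,\|h\|.\end{aligned}$$

If $\Omega(h)>4\sqrt k\|h\|$, the last two terms have a negative sum. Otherwise their sum is at most $2\lambda\sqrt k\,t/\kappa(k)$. Maximizing over $t$ gives

$$\mathcal E(\hat\beta)-\mathcal E(\beta)\le\delta^{-1}\{4\lambda^2k/\kappa^2(k)+8\sigma^2x/n\},$$

as required.

### 6.5 Proof of Theorem 4

Apply Lemma 4(c) with $k=L(S)$, and note that $F(S)\le\alpha\{L(S)+(c+2)|S|\}=(2+o(1))L(S)$.

### 6.6 Proof of Theorem 5

Put $A=X/\sqrt n$, $\theta=\sqrt n\beta_0/\sigma$ and $y=Y/\sigma$. Then $y-A\theta$ is standard normal, and $E\|\theta\|^4=O(H^2)$. Define

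$$\Psi_a=\max_{U\subseteq S}\{a\|\theta_U\|^2-F(U)\}.$$

**6.6.1 Step 1: Reduction to two divergences**

Introduce an auxiliary observation $y'=\sqrt\eta\,\theta+Z'$, with independent standard normal noise. Let $\mathrm{KL}_0$ and $\mathrm{KL}_\eta$ be the Kullback–Leibler divergences of the marginal laws of $(A,y)$ and $(A,y,y')$ from their laws when $\theta=0$. The mutual informations are

$$I(\theta;A,y)=\tfrac12E\|\theta\|^2-\mathrm{KL}_0,\qquad I(\theta;A,y,y')=\tfrac{1+\eta}2E\|\theta\|^2-\mathrm{KL}_\eta.$$

Their difference is $I(\theta;y'\mid A,y)$. For any estimator $\tilde\theta(A,y)$, this is at most the expected divergence of $N(\sqrt\eta\,\theta,I)$ from $N(\sqrt\eta\,\tilde\theta,I)$. Therefore

$$E\|\tilde\theta-\theta\|^2\ge E\|\theta\|^2-\frac2\eta(\mathrm{KL}_\eta-\mathrm{KL}_0).\tag{A.3}$$

**6.6.2 Step 2: A lower bound on $\mathrm{KL}_0$**

Let $V=\sum_T\exp[\{\|P_Ty\|^2-F(T)\}/\alpha]$. When $\theta=0$, its mean is at most 2, by Lemma 2(a). The variational formula for the divergence gives $\mathrm{KL}_0\ge E\log V-\log2$.

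Let $U$ attain $\Psi_1$. Given $\theta$ and $A_U$, the vector $P_Uy$ has mean $A\theta_U$. Hence $E(\|P_Uy\|^2\mid\theta)\ge\|\theta_U\|^2$. Keeping only the term $T=U$ in $V$, and using $\alpha\to2$ and $\Psi_1\le\|\theta\|^2$, we obtain

$$2\,\mathrm{KL}_0\ge E\Psi_1-o(H).\tag{A.4}$$

**6.6.3 Step 3: An upper bound on $\mathrm{KL}_\eta$**

Let $\Lambda(\vartheta)$ be the likelihood ratio of a fixed vector $\vartheta$ against $0$, based on $(A,y,y')$. Let $\Pi$ be the law of $S$. Let $\Lambda_T$ be the average of $\Lambda(\vartheta)$ over the prior given $S=T$, with $\Lambda_T=0$ if $\Pi(T)=0$. Then $\mathrm{KL}_\eta=E\log\sum_T\Pi(T)\Lambda_T$.

Jensen's inequality under the posterior of $S$ gives

$$E\log\frac{e^{-F(S)/2}}{\Pi(S)}\le E\log\frac{\sum_Te^{-F(T)/2}\Lambda_T}{\sum_T\Pi(T)\Lambda_T}.$$

The left side is $H-EF(S)/2$, which is at least $-o(H)$ by Conditions E and F. Thus

$$\mathrm{KL}_\eta\le E\log\sum_Te^{-F(T)/2}\Lambda_T+o(H).\tag{A.5}$$

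Condition on $\mathcal G=(\theta,A_S,y,y'_S)$. The remaining columns of $A$ and coordinates of $y'$ are still independent Gaussians. Regarding vectors supported on $S$ as elements of $\mathbb R^S$, set

$$\tilde y=\begin{pmatrix}y\\y'_S\end{pmatrix},\qquad\tilde A=\begin{pmatrix}A_S\\\sqrt\eta\,I\end{pmatrix},\qquad\Gamma=\frac{(\|\tilde y\|^2-n)^2}{2n}.$$

For $U\subseteq S$, let $\tilde P_U$ project onto the columns of $\tilde A$ in $U$.

Fix $\vartheta$ with support $T$, and put $U=T\cap S$. Define $q\in[0,1)$ by $(1-q)^{-1}=1+\|\vartheta_{T\setminus S}\|^2/n$. Gaussian integration gives

$$\begin{aligned}2\log E\{\Lambda(\vartheta)\mid\mathcal G\}&=\|\tilde y\|^2+n\log(1-q)-(1-q)\|y-A\vartheta_U\|^2-\|y'_S-\sqrt\eta\,\vartheta_U\|^2\\&\le\|\tilde y\|^2+n\log(1-q)-(1-q)(\|\tilde y\|^2-\|\tilde P_U\tilde y\|^2)\\&\le\|\tilde P_U\tilde y\|^2+\Gamma.\end{aligned}$$

The last line uses $\log(1-q)\le-q-q^2/2$. The bound depends on $\vartheta$ only through $U$, so it also holds for $\Lambda_T$.

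Apply the conditional Jensen inequality in (A.5). Split each $T$ into $T\cap S$ and $T\setminus S$, and use (A.1) and Lemma 2(d). This gives

$$2\,\mathrm{KL}_\eta\le E\max_{U\subseteq S}\{\|\tilde P_U\tilde y\|^2-F(U)\}+E\Gamma+2s\log2+\frac{\alpha E\bar L(S)}{m^2}+o(H).\tag{A.6}$$

Given $\theta$, the variable $\|y\|^2$ is distributed as $(1+\|\theta\|^2/n)\chi^2_n$. Also $E\|y'_S\|^4=O(H^2)$. Hence $E\Gamma=O(1+H^2/n)=o(H)$, and all terms after the first in (A.6) are $o(H)$.

Let $\Delta=\|A_S^TA_S-I\|$. The standard bound for Gaussian sample covariance matrices gives $E\Delta^2\le CE(|S|/n+|S|^2/n^2)\to0$. For every $U\subseteq S$,

$$\|\tilde P_U\tilde A\theta\|^2=\|\tilde A\theta\|^2-\min_\vartheta\|\tilde A(\theta-\vartheta_U)\|^2\le(1+\eta)\|\theta_U\|^2+2\Delta\|\theta\|^2.$$

Further, $\|\tilde P_U(\tilde y-\tilde A\theta)\|\le\|\tilde P_S(\tilde y-\tilde A\theta)\|$, whose second moment is at most $s=o(H)$. Since $E\|\tilde A\theta\|^2=O(H)$, the Cauchy–Schwarz inequality now gives

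$$2\,\mathrm{KL}_\eta\le E\Psi_{1+\eta}+o(H).\tag{A.7}$$

The set $R$ attains $\Psi_{1+\eta}$, so $\Psi_{1+\eta}-\Psi_1\le\eta\|\theta_R\|^2$. Substituting (A.4) and (A.7) in (A.3) proves part (a).

**6.6.4 Step 4: Performance of apLASSO**

Let $n'=\lceil(1+2\eta)n\rceil$ and $\tau=n'/n$. Apply Lemma 4 with sample size $n'$ and $k=H$. The normalized signal is now $\sqrt\tau\,\theta$. Lemma 4(b) and Condition F give $|\hat S\setminus S|=O_P\{H/(cm^2)\}=o_P(s)$.

By Lemma 4(a), $\|u_U\|^2=\tau\|\theta_U\|^2+o_P(H)$ uniformly over $U\subseteq S$. Put $\hat R=\hat S\cap S$. The set $\hat S$ maximizes $\|u_T\|^2-F(T)$, while $F(\hat R)\le F(\hat S)$ and $\|u_{\hat S\setminus S}\|^2=o_P(H)$. Therefore

$$\tau\|\theta_{\hat R}\|^2-F(\hat R)\ge\tau\|\theta_R\|^2-F(R)-o_P(H).$$

By the definition of $R$,

$$(1+\eta)\|\theta_R\|^2-F(R)\ge(1+\eta)\|\theta_{\hat R}\|^2-F(\hat R).$$

Add the two inequalities and use $\tau-1-\eta\ge\eta$. This gives $(\|\theta_R\|^2-\|\theta_{\hat R}\|^2)_+=o_P(H)$. This variable is at most $\|\theta\|^2$, and $\|\theta\|^2/H$ is uniformly integrable. Its mean is therefore $o(H)$, which is the second claim.

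Finally, Lemma 4(a) and (b) give

$$\|u_{\hat S}-\sqrt\tau\,\theta\|^2=\tau\|\theta_{S\setminus\hat S}\|^2+o_P(H).$$

Since $\check\beta=\sigma u_{\hat S}/\sqrt{n'}$, this is the third claim.

### 6.7 Proof of Corollary 2

For (a), apply Theorem 5(a) to the estimator that equals $a$ on $\tilde S$ and $0$ elsewhere. Its squared error is $a^2|\tilde S\triangle S|$. Combine this with Theorem 5(b) and divide by $a^2$.

For (b), define $z$ by $z_j^2=F(S\cap\{1,\dots,j\})-F(S\cap\{1,\dots,j-1\})$. Since $F$ is strictly increasing, $z$ has support $S$. Also $\|z\|^2=F(S)$, and submodularity gives $\|z_U\|^2\le F(U)$ for $U\subseteq S$.

Take $\theta=z/\sqrt{1+\eta}$. Then $E\|\theta\|^4=O(H^2)$ by (6) and Condition F, and we may take $R=\emptyset$. Theorem 5(a) bounds the risk below by $\sigma^2EF(S)/\{(1+\eta)n\}-o(r_n)$. Finally, $\sum_Te^{-F(T)/2}\le2$ implies $EF(S)\ge2H-2\log2$.

### 6.8 Lemmas

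**Lemma 1**—Let $G$ be nondecreasing and submodular with $G(\emptyset)=0$. Define $K_G$ and $\Omega_G$ as in (1), and let $\theta$ have support $S$.

a. If $v\in\partial\Omega_G(\theta)$, then $\|v_S\|^2=G(S)$. Moreover, $S$ is the smallest maximizer of $\|u_T\|^2-G(T)$, where $u=\theta+v$.

b. For every $\xi$, $\operatorname{dist}^2(\xi,K_G)\le\max_T\{\|\xi_T\|^2-G(T)\}$.

c. For $G=F$, there is a vector $z$ supported on $S$, with $\|z\|^2=F(S)$, such that for every $\xi$,
$$\operatorname{dist}^2(\xi,\partial\Omega(\theta))\le\|\xi_S-z\|^2+\max_{T\subseteq S^c}\{\|\xi_T\|^2-F_S(T)\}.$$

d. For every $h$, $\Omega(\theta+h)-\Omega(\theta)\ge\Omega(h)-2\sqrt{F(S)}\,\|h\|$.

**Proof:** (a) The subdifferential consists of the maximizers of $v^T\theta$ over $K_G$. Thus $v_j\theta_j\ge0$ for all $j$, and $v_S$ is also a maximizer.

Call $U\subseteq S$ tight if $\|v_U\|^2=G(U)$. Each $j\in S$ lies in a set $T$ with $\|v_{T\cap S}\|^2=G(T)$, since otherwise $|v_j|$ could be increased in $v_S$. By monotonicity, $T\cap S$ is tight. If $U$ and $U'$ are tight, then

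$$\|v_{U\cup U'}\|^2\ge G(U)+G(U')-G(U\cap U')\ge G(U\cup U').$$

So unions of tight sets are tight, and $S$ is tight.

Now $u_j^2-v_j^2$ is at least $\theta_j^2>0$ on $S$ and is zero elsewhere. Hence

$$\|u_T\|^2-G(T)\le\sum_{j\in T}(u_j^2-v_j^2)\le\|u_S\|^2-G(S),$$

and equality requires $T\supseteq S$.

(b) Let $v$ be the projection of $\xi$ on $K_G$, and apply (a) to $\theta=\xi-v$, for which $v\in\partial\Omega_G(\theta)$. The last calculation gives $\|\theta\|^2\le\|\xi_S\|^2-G(S)$.

(c) Take $z\in\partial\Omega(\theta)$ supported on $S$. If $v$ is supported on $S^c$ and lies in $K_{F_S}$, then $z+v\in K$ by (A.1). Hence $z+v\in\partial\Omega(\theta)$. Apply (b) to $F_S$.

(d) For $\xi\in K$, the maximum in (c) is at most $F(S)-\|\xi_S\|^2$. The squared distance is then at most $2F(S)-2z^T\xi_S\le4F(S)$. Choose $\xi\in K$ with $\xi^Th=\Omega(h)$, and use the subgradient inequality at the point of $\partial\Omega(\theta)$ nearest to $\xi$. ∎

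**Lemma 2**—Let $\zeta$ be a centered Gaussian vector with covariance at most $\frac{m+2}{m+1}I$, and let $S$ be any set.

a. The functions $\bar L$ and $F$ are nondecreasing and submodular, and
$$\sum_Te^{|T|-\bar L(T)}\le1,\qquad\sum_{T\ne\emptyset}(m+1)^{|T|}e^{-F(T)/\alpha}\le1.$$

b. $E\operatorname{dist}^2(\zeta,K)\le4$.

c. If $\zeta$ has independent coordinates, then
$$E\max_{T\subseteq S^c}\{\|\zeta_T\|^2+c|T|-F_S(T)\}\le\alpha\bar L(S)/m^2.$$

d. $2\log\sum_{T\subseteq S^c}e^{-F_S(T)/2}\le\alpha\bar L(S)/m^2$.

**Proof:** (a) Monotonicity of $\bar L$ is clear. Submodularity follows by taking the union and intersection of two minimizing supersets. Lowering the value at $\emptyset$ preserves both properties, so $F$ has them too. Next,

$$\sum_Te^{|T|-\bar L(T)}\le\sum_{T'}e^{-L(T')-2|T'|}(1+e)^{|T'|}\le1.$$

The second sum in (a) is at most the first, because $c\ge\log(m+1)$.

(b) We have $1-\frac2\alpha\cdot\frac{m+2}{m+1}=(m+1)^{-2}$, so $Ee^{\|\zeta_T\|^2/\alpha}\le(m+1)^{|T|}$. Lemma 1(b) and part (a) give $E\exp\{\operatorname{dist}^2(\zeta,K)/\alpha\}\le2$. Apply Jensen's inequality.

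(c) For $T\subseteq S^c$, put $g(T)=\bar L(S\cup T)-\bar L(S)$. Then $g$ is nonnegative and subadditive, and $F_S(T)\ge\alpha\{g(T)+c|T|\}$. We claim that any independent variables $x_j$ with $Ee^{x_j}\le m+1$ satisfy

$$E\max_{T\subseteq S^c}\{x(T)-c|T|/2-g(T)\}\le\bar L(S)/m^2.\tag{A.8}$$

For nonnegative vectors $y$, define $M(y)=\max_{T\subseteq S^c}\{y(T)-g(T)\}$. Taking the union of two maximizers shows that $M(y+y')\ge M(y)+M(y')$.

Let $y_j=(x_j-c/2)_+$. Then $Ee^{y_j}\le1+(m+1)e^{-c/2}\le1+m^{-2}$. Let $y^{(1)},\dots,y^{(m^2)}$ be independent copies of $y$. Superadditivity, Jensen's inequality and part (a) give

$$m^2EM(y)\le EM\Big(\sum_iy^{(i)}\Big)\le\log\sum_{T\subseteq S^c}e^{|T|-g(T)}\le\bar L(S).$$

This proves (A.8). Part (c) follows by taking $x_j=\zeta_j^2/\alpha$ and using $\alpha\ge2$.

(d) We use a variant of the perturbation bound of Hazan and Jaakkola (2012). Let $\gamma_j$ be independent standard exponential variables. For real $a_0$ and $a_1$,

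$$\log(e^{a_0}+e^{a_1})\le E\max(a_0,a_1+\gamma_1).$$

Indeed, the right side is $a_0+e^{a_1-a_0}$ if $a_1\le a_0$, and $a_1+1$ otherwise. Induct on the ground set, using that a maximum of expectations is at most the expected maximum. For any set function $f$, this gives

$$\log\sum_Te^{f(T)}\le E\max_T\{f(T)+\gamma(T)\}.$$

Take $f=-F_S/2$, and apply (A.8) to $x_j=2\gamma_j/\alpha$, for which $Ee^{x_j}=m+1$. ∎

**Lemma 3**—Let $X$ have independent $N(0,\Sigma)$ rows with $\|\Sigma\|\le1$. For $k\ge1$, put $\|h\|_{(k)}=\max\{\|h\|,\Omega(h)/\sqrt k\}$. With probability at least $1-2e^{-k}$, for all $h$,

$$\big|\,\|Xh\|/\sqrt n-\|\Sigma^{1/2}h\|\,\big|\le C\sqrt{k/n}\,\|h\|_{(k)}.$$

If $\Sigma=I$ and $k\le n$, then on the same event, for all $h$ and $z$,

$$|z^T(I-X^TX/n)h|\le C'\sqrt{k/n}\,\|z\|_{(k)}\|h\|_{(k)}.$$

Here $C$ and $C'$ are absolute constants. A unit vector supported on $T$ has $\|z\|_{(k)}^2\le\max\{1,F(T)/k\}$.

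**Proof:** We use the matrix deviation inequality of Liaw et al. (2017). It states that for a standard Gaussian matrix $G$ with $n$ rows and a symmetric subset $\mathcal U$ of the unit ball, with probability at least $1-2e^{-k}$,

$$\sup_{u\in\mathcal U}\big|\|Gu\|-\sqrt n\|u\|\big|\le C\Big(E\sup_{u\in\mathcal U}Z^Tu+\sqrt k\Big).$$

Take $\mathcal U=\{\Sigma^{1/2}h:\|h\|_{(k)}\le1\}$. By Lemma 2(b), the expectation is at most $\sqrt k+E\operatorname{dist}(\Sigma^{1/2}Z,K)\le\sqrt k+2$. This proves the first claim. The second follows by squaring and polarization, and the last follows from (1). ∎

**Lemma 4**—Assume Condition D, with $\beta_0$ independent of $(X,\varepsilon)$ and with support $S$. Suppose that $k\ge1$, $L(S)+c|S|=O_P(k)$, $m\to\infty$ and $m^6k=O(n)$. Let $\theta$, $\hat\theta$ and $u$ be $\beta_0$, $\hat\beta$ and $\hat u$ multiplied by $\sqrt n/\sigma$, and put $B=\hat S\setminus S$. Then

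a. $\|u_S-\theta\|^2=o_P(k)$;

b. $\|u_B\|^2=O_P(k/m)$ and $c|B|=O_P(k/m^2)$;

c. $\|\hat\theta-\theta\|^2\le F(S)+o_P(k)$.

**Proof:** Put $A=X/\sqrt n$, $\xi=A^T\varepsilon/\sigma$, $h=\hat\theta-\theta$ and $e=(I-A^TA)h$. The optimality condition is

$$v:=\xi-A^TAh\in\partial\Omega(\hat\theta),$$

and $u=\hat\theta+v=\theta+\xi+e$.

We can write $\xi=\rho Z$, where $\rho=\|\varepsilon\|/(\sigma\sqrt n)$ and $Z$ is standard normal and independent of $\theta$. Let $\omega=\{(m+2)/(m+1)\}^{1/6}$ and $\zeta=\omega^3Z$. Since $\omega-1\asymp1/m$ and $n/m^2\to\infty$, we may restrict attention to the event $\rho\le\omega$. On it, $\xi$ is $\zeta$ multiplied by a factor of at most $\omega^{-2}$. By Lemma 2(b), $d=\operatorname{dist}(\zeta,K)=O_P(1)$.

*The error $h$.* The optimality condition gives $\|Ah\|^2\le\xi^Th+\Omega(\theta)-\Omega(\hat\theta)$. By Lemma 1(d),

$$\|Ah\|^2+(1-\omega^{-2})\Omega(h)\le\{d+2\sqrt{F(S)}\}\|h\|=O_P(\sqrt k)\|h\|.$$

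Let $k'=m^3k$. With probability tending to one, this implies $\|h\|_{(k')}=\|h\|$. Lemma 3 at level $k'$ then gives $\|Ah\|^2=(1+o_P(1))\|h\|^2$, and hence $\|h\|=O_P(\sqrt k)$. It also gives, uniformly in $T$,

$$\|e_T\|^2\le C'^2n^{-1}\|h\|^2\max\{k',F(T)\}=O_P(m^{-6})\max\{k',F(T)\}.\tag{A.9}$$

*The selected set.* By Lemma 1(a), $\sqrt{F(\hat S)}=\|v_{\hat S}\|$. Since $v=\xi-h+e$,

$$\sqrt{F(\hat S)}\le\omega^{-2}\Big\{\sqrt{F(\hat S)}+d\Big\}+\|h\|+\|e_{\hat S}\|.$$

With (A.9), this yields $F(\hat S)=O_P(m^2k)$. Thus $F(S\cup\hat S)\le k'$ with probability tending to one, and

$$\|e_{S\cup\hat S}\|^2=O_P(k/m^3).\tag{A.10}$$

Since $c\to\infty$, we also have $\|\xi_S\|^2=O_P(k/c)=o_P(k)$. This proves (a).

*False selections.* By Lemma 1(a), $\hat S$ maximizes $\|u_T\|^2-F(T)$. Comparing it with $\hat S\cap S$ and using (A.1) gives $\|u_B\|^2\ge F_S(B)$. On the other hand, $u_B=\xi_B+e_B$. By (A.10) and then Lemma 2(c),

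$$\begin{aligned}\omega^2\|u_B\|^2&\le\omega^4\|\xi_B\|^2+\frac{\omega^2}{1-\omega^{-2}}\|e_B\|^2\\&\le\|\zeta_B\|^2+O_P(k/m^2)\\&\le F_S(B)-c|B|+O_P(k/m^2).\end{aligned}$$

Therefore $(\omega^2-1)\|u_B\|^2+c|B|=O_P(k/m^2)$, which proves (b).

*The constant.* Monotonicity of the subdifferential gives $(v-v_0)^Th\ge0$ for every $v_0\in\partial\Omega(\theta)$. Hence $\|Ah\|^2\le\operatorname{dist}(\xi,\partial\Omega(\theta))\|h\|$. By Lemma 1(c) and Lemma 2(c),

$$\operatorname{dist}^2(\xi,\partial\Omega(\theta))\le\Big\{\|\xi_S\|+\sqrt{F(S)}\Big\}^2+O_P(k/m^2)=F(S)+o_P(k).$$

Since $\|Ah\|^2=(1+o_P(1))\|h\|^2$, this proves (c). ∎
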